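# Sharp Penalty Sequences for SLOPE and Group SLOPE under k-FWER and FDP Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sorted L-One Penalized Estimation (SLOPE) and its group version can control the $k$-familywise error rate ($k$-FWER) and the tail of the false discovery proportion (FDP) under orthogonal designs. Existing versions use the Lehmann–Romano critical values. We show that much smaller penalties suffice, and we prove matching lower bounds. For the $k$-FWER at level $\alpha$, the constant $k\alpha$ can be replaced in finite samples by the $\alpha$-quantile of the Gamma$(k)$ law, which is asymptotic to $k$. The resulting sequence is optimal up to a shift of at most $2k-1$ ranks. For the FDP, we give a finite-sample sequence in which the Lehmann–Romano factor $\alpha$ increases to one with the rank. For many groups of equal size, a refinement also attains the optimal second-order term, uniformly over all signals. In contrast, the binomial critical values of stepdown testing give SLOPE an asymptotic worst-case exceedance probability of at least $1/2$.

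## 1 Introduction

Controlled feature selection seeks as many relevant variables, or groups of variables, as a bound on false selections allows. SLOPE [3] and Group SLOPE [4] do this with one convex program, whose penalties are null quantiles at critical values $\tau_1\le\dots\le\tau_m$. Larger critical values give smaller penalties and more selections.

Zhang et al. [1], extending [2], state that under an orthogonal design the Lehmann–Romano values [5]

$$\tau_i=\frac{k\alpha}{m+k-\max(i,k)}\qquad\text{and}\qquad \tau_i=\frac{\alpha k_i}{m+k_i-i},\quad k_i:=\lfloor\gamma i\rfloor+1, \tag{1}$$

give $k\text{-FWER}\le\alpha$ and $\mathbb P(\mathrm{FDP}>\gamma)\le\alpha$, respectively. For groups they use half of these values and omit the proofs. These choices can be very conservative. For $k=5$ and $\alpha=0.1$, the actual $k$-FWER never exceeds $2.2\times10^{-4}$ (Remark 1).

This paper determines how far the penalties can be lowered. Table 1 summarizes the results, where $z_\alpha=\Phi^{-1}(1-\alpha)$.

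**Table 1.** Effective numerators of the critical values, for large $k$ or $k_i$ and much larger $m$.

| Sequence | $k$-FWER | FDP |
|---|---|---|
| Stepdown SLOPE [1, 2] | $\alpha k$ | $\alpha k_i$ |
| Stepup values of Sarkar [6] | $(\alpha k!)^{1/k}\sim k/e$ | |
| This paper, every $m$ | $k-(z_\alpha+o(1))\sqrt k$ | $k_i-O(\sqrt{k_i\log\log k_i})$ |
| This paper, large $m$ and $k_i\ge(\log m)^{2+\varepsilon}$ | | $k_i-z\sqrt{k_i}$ for any $z>z_\alpha$ |
| Shown to be invalid | any larger constant | $k_i-z\sqrt{k_i}$ for any $z<z_\alpha$ |

The contributions are as follows.

- *Sharp $k$-FWER control.* Theorem 1 gives an explicit sequence for arbitrary group sizes and weights. Theorem 2 shows that, for equal groups, it is optimal among all penalty sequences up to a shift of ranks.
- *Sharp FDP control.* Theorem 3 improves (1) in finite samples, with no loss at any rank and a gain tending to $1/\alpha$. Theorems 4 and 5 identify the optimal second-order constant.
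- *Failure of the direct substitution.* Proposition 6 shows that SLOPE cannot use the binomial stepdown values of [7].

## 2 Related Work

**SLOPE and Group SLOPE.** False discovery rate control under orthogonality is proved in [3, 4], and asymptotic results for Gaussian designs appear in [11]. The criteria studied here were brought to SLOPE in [1, 2]. Under orthogonality, the number of SLOPE selections lies between those of the stepdown and stepup tests with the same critical values [3]. Stepdown guarantees therefore do not transfer automatically.

**Statistical metrics: $k$-FWER and FDP.** For independent p-values, Guo and Romano [7] give stepdown tests with binomial critical values. For stepup tests, Rom [16] gives exact values when $k=1$. For general $k$, the best explicit values we know are Sarkar's [6], whose constant is $(\alpha k!)^{1/k}$. Lemma 3 below raises this to the optimal constant, a gain tending to $e$, and it applies to stepup tests as well as to SLOPE.

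For the FDP, Guo, He and Sarkar [8] prove that (1) is valid for stepup tests. Delattre and Roquain [9] show by an example with $m=2$ that the binomial values are not. We use a reduction from these two papers in Lemma 4(a). The iterated-logarithm boundary in Theorem 3 follows the peeling of Wellner's inequality by Meah, Blanchard and Roquain [10]. The new steps are to pay for this boundary without lowering any value in (1), and then to remove the iterated logarithm. Both steps use the form of the SLOPE objective.

## 3 Preliminaries

### 3.1 Problem Formulation

Let $y=\sum_{j=1}^mX_{I_j}\beta_{I_j}+\epsilon$, where $\epsilon\sim N(0,\sigma^2I)$, $\sigma$ is known, and $X_{I_i}^TX_{I_j}=0$ for $i\ne j$. Group $j$ has rank $l_j\ge1$ and weight $w_j>0$. It is *null* if $X_{I_j}\beta_{I_j}=0$. Throughout, $n$ denotes the number of null groups.

Let $P_j$ be the projection onto the span of $X_{I_j}$, and put

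$$T_j=\frac{\|P_jy\|}{\sigma w_j},\qquad G_j(x)=\mathbb P(\chi_{l_j}>w_jx),\qquad G=\max_jG_j .$$

The scores $T_j$ are independent, and we order them as $T_{(1)}\ge\dots\ge T_{(m)}$. For null groups the variables $U_j=G_j(T_j)$ are uniform, with order statistics $U_{(1)}\le\dots\le U_{(n)}$.

The groups are *homogeneous* if $l_j=l$ and $w_j=1$ for all $j$. Ordinary SLOPE is the case $l=1$, where $G^{-1}(\tau)=\Phi^{-1}(1-\tau/2)$.

### 3.2 SLOPE and Group SLOPE

Given $\lambda_1\ge\dots\ge\lambda_m\ge0$, let $J_\lambda(u)=\sum_i\lambda_i|u|_{(i)}$, with the entries sorted decreasingly. Group SLOPE is

$$\hat\beta\in\arg\min_b\ \tfrac12\|y-Xb\|^2+\sigma J_\lambda\big((w_j\|X_{I_j}b_{I_j}\|)_{j\le m}\big).$$

We specify $\lambda$ through its critical values $\tau_i=G(\lambda_i)$. The selected set $\hat S=\{j:X_{I_j}\hat\beta_{I_j}\ne0\}$ has $R$ elements, of which $V$ are null. Then $k\text{-FWER}=\mathbb P(V\ge k)$ and $\mathrm{FDP}=V/\max(R,1)$. The tolerance $\gamma\in(0,1)$ is fixed.

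Write

$$\Lambda(r)=\sum_{i\le r}\lambda_i,\qquad Q(A)=\sum_{j\in A}T_j-\Lambda(|A|),\qquad S_r=\sum_{i\le r}(T_{(i)}-\lambda_i).$$

The next lemma is a standard property of submodular penalties [12]; see also [3].

**Lemma 1.** *The set $\hat S$ maximizes $Q$ and is contained in every maximizer.*

*Proof.* The fit of group $j$ is parallel to $P_jy$. Write its length as $\sigma u_j/w_j$. Then $u\ge0$ minimizes
$$\sum_j\Big(\frac{u_j^2}{2w_j^2}-T_ju_j\Big)+J_\lambda(u),$$
and $\hat S=\{j:u_j>0\}$. For any set $A$ and small $\varepsilon>0$, the triangle inequality gives
$$J_\lambda(u-\varepsilon1_{\hat S}+\varepsilon1_A)\le J_\lambda(u)-\varepsilon\Lambda(R)+\varepsilon\Lambda(|A|).$$
Comparing objective values and letting $\varepsilon\downarrow0$ yields $Q(\hat S)-Q(A)\ge\sum_{j\in\hat S\setminus A}u_j/w_j^2$. ∎

Thus $R$ is the smallest maximizer of $S_r$. Adding or removing one element of $\hat S$ gives the first statement below, and the second is immediate:

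$$\hat S=\{j:T_j>\lambda_R\}\ \text{ if }R\ge1;\qquad R\ge r\ \text{ if }T_{(i)}>\lambda_i\text{ for all }i\le r. \tag{2}$$

In particular, $U_{(V)}\le\tau_R$ when $V\ge1$. Lowering the penalties adds a nondecreasing function of $r$ to $S_r$, so it can only enlarge $\hat S$.

### 3.3 Stepup Procedure

Let $\varphi(\rho)=\rho-1-\log\rho$. On $(0,1)$ this function is decreasing and at least $(1-\rho)^2/2$.

**Lemma 2** [13, 14]. *For $n\ge1$ independent uniforms and $\rho\in(0,1)$, let $B=\max\{v:nU_{(v)}\le\rho v\}$, with $\max\emptyset=0$. Then*

(i) $\mathbb P(B=v)=\binom nv(1-\rho)(\rho v/n)^v(1-\rho v/n)^{n-v-1}$, *so that* $\mathbb P(B\ge1)=\rho$;

(ii) $\mathbb EB\le\rho/(1-\rho)^2$;

(iii) $\mathbb P(B\ge v)\le e^{-v\varphi(\rho)}$.

*Proof.* Part (i) is in [13].

For (ii), let $\mu_d$ be the mean of $B$ when $d$ of the variables are set to zero. Setting a variable that is at most $\rho B/n$ to zero leaves $B$ unchanged. Hence $\mu_d\le d+\rho\mu_{d+1}$ and $\mu_n=n$, which gives $\mu_0\le\sum_dd\rho^d$.

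For (iii), Wellner's inequality [14] for the empirical distribution function states that
$$\mathbb P\Big(\sup_{t\ge t_0}F_n(t)/t\ge x\Big)\le e^{-nt_0(x\log x-x+1)},\qquad x\ge1 .$$
Take $t_0=\rho v/n$ and $x=1/\rho$. ∎

We write $\Gamma_v=\xi_1+\dots+\xi_v$ for sums of independent standard exponentials. The median of the Gamma$(s)$ law lies in $(s-\frac13,s)$ [15]. Hence the $\chi_l$ density decreases beyond its median, and $G^{-1}=\max_jG_j^{-1}$ is convex on $(0,\frac12]$.

## 4 Methodology

### 4.1 Orthogonal Design: k-FWER Control

Fix $1\le k\le m$ and $0<\alpha\le\frac12$. Define $a=a_k(\alpha)$ by $\mathbb P(\Gamma_k\le a)=\alpha$. Put $\delta=0$ if $k\ge2$ and $\alpha\le\frac16$, and $\delta=1$ otherwise. Our sequence is

$$\lambda_i^*=G^{-1}(\tau_i^*),\qquad \tau_i^*=1-\exp\Big(-\frac{a}{m+k+\delta-\max(i,k)}\Big). \tag{3}$$

Its validity rests on the following crossing inequality.

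**Lemma 3.** *Let $E_{(1)}\le\dots\le E_{(n)}$ be the order statistics of $n\ge k$ independent standard exponentials. Then*
$$\mathbb P\Big(E_{(v)}\le\frac a{n+k+\delta-v}\ \text{ for some }k\le v\le n\Big)\le\alpha .$$

*Proof.* Put $K=n-k$, $D=n+\delta$, $h=a/D$ and $\kappa=k-1+2\delta$. Let $N=\#\{i:E_i\le h\}$ and $\pi_i=\mathbb P(N=i)$. The crossing at $v=k$ is the event $N\ge k$. We show that it leaves enough probability to cover all later crossings.

*Step 1: the unused probability.* Realize the $E_i$ as the first points of $n$ independent unit-rate Poisson processes, and add $\delta$ further processes. The total count in $[0,h]$ is Poisson$(a)$, so it is at least $k$ with probability $\alpha$. It is also at least $N$. Given $N=k-1$, it equals $k-1$ with probability
$$\Big(\frac h{e^h-1}\Big)^{k-1}e^{-\delta h}\le e^{-\kappa h/2}.$$
Since $1-e^{-x}\ge x/(1+x)$,

$$\alpha-\mathbb P(N\ge k)\ge\frac{h\,\pi_{k-1}}{h+2/\kappa}. \tag{4}$$

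This settles $K=0$, so assume $K\ge1$.

*Step 2: later crossings.* Let $\Pi$ be the probability of a crossing together with $N<k$. Put
$$s_j=1-e^{h-a/(D-j)}\le\frac{hj}{D-j},\qquad 0\le j\le K .$$
Given $N=k-d$ with $1\le d\le k$, memorylessness turns the remaining variables into $K+d$ independent uniforms. A crossing means that, for some $1\le j\le K$, at least $d+j$ of them are at most $s_j$.

The largest such index equals $j$ exactly when $d+j$ uniforms are at most $s_j$ and, for each $i$, the $i$th smallest of the other $K-j$ exceeds $s_{j+i}$. The probability of the second condition does not depend on $d$. Let $J$ be the largest crossing index when $d=0$, with $J=0$ if there is none. For general $d$, the largest index then equals $j$ with probability
$$\mathbb P(J=j)\prod_{i=1}^d\frac{(K+i)s_j}{j+i}.$$
Also $\pi_{k-d}=\pi_{k-1}\prod_{i=2}^d\frac{k-i+1}{(K+i)(e^h-1)}$. Therefore

$$\Pi=\pi_{k-1}\sum_{j=1}^K\mathbb P(J=j)\frac{(K+1)s_j}{j+1}\,C_j,\qquad C_j=\sum_{d=1}^k\prod_{i=2}^d\frac{(k-i+1)s_j}{(j+i)(e^h-1)} .$$

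As $D-j\ge k$, the $i$th factor in $C_j$ is at most $\frac{k-i+1}k\cdot\frac j{j+2}$. Hence $C_j\le\min\{\frac{k+1}2,\frac{j+2}2\}$. Moreover $\frac{K+1}{D-j}\le\max\{1,\frac{j+1}{k+\delta}\}$. It follows that

$$\frac{(K+1)s_j}{j+1}C_j\le hj\max\Big\{\frac{j+2}{2(j+1)},\frac{k+1}{2(k+\delta)}\Big\}\le\tfrac34hj .$$

Thus $\Pi\le\frac34h\,\pi_{k-1}\mathbb EJ$.

We have $a<k$, and $u\mapsto e^{-a/u}$ is concave for $u\ge a/2$. So $s_j$ is convex in $j$, and $s_j\le js_K/K$. Put $x=a/(k+\delta)-h\in(0,1)$, so that $s_K=1-e^{-x}$. Lemma 2(ii) gives $\mathbb EJ\le g(x):=e^{2x}-e^x$. By (4), it remains to prove

$$g(x)\,(h+2/\kappa)\le\tfrac43. \tag{5}$$

*Step 3: proof of (5).* Suppose first that $(k,\delta)\ne(2,0)$. We claim that $a/(k+\delta)\le1-1/\kappa$. For $\delta=1$ this says $a\le k$. For $\delta=0$ it says $a\le k-k/(k-1)$, which follows from $\alpha\le\frac16$:

- For $k=3$, we have $\mathbb P(\Gamma_3\le\frac32)>0.19$.
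- For $k\ge4$, the density of $\Gamma_k$ is at most $(2\pi(k-1))^{-1/2}$ by Stirling's bound. Hence $\mathbb P(\Gamma_k\le k-\frac k{k-1})\ge\frac12-\frac4{3\sqrt{6\pi}}>0.19$.

The claim gives $h+2/\kappa\le2(1-x)$. By convexity of $\sinh$,
$$g(x)=2e^{3x/2}\sinh(x/2)\le2\sinh(\tfrac12)\,xe^{3x/2}.$$
The maximum of $x(1-x)e^{3x/2}$ on $[0,1]$ is $2e/9$, attained at $x=\frac23$. So the left side of (5) is at most $\frac{8e}9\sinh\frac12<1.26$.

If $(k,\delta)=(2,0)$, then $\kappa=1$. Also $a\le\frac34$, because $\mathbb P(\Gamma_2\le\frac34)>0.17$. Hence $x+h\le\frac38$, and the left side of (5) is at most $g(x)(\frac{19}8-x)$. This function increases on $[0,\frac38]$, and $2g(\frac38)<1.33$. ∎

**Theorem 1.** *For arbitrary group ranks and weights, every penalty sequence with $\lambda_i\ge\lambda_i^*$ for all $i$, and in particular (3), satisfies $k\text{-FWER}\le\alpha$ for every $\beta$.*

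*Proof.* Suppose $V\ge k$. Since $R\le m-n+V$, (2) gives $U_{(V)}\le\tau^*_{m-n+V}$. With $E_j=-\log(1-U_j)$, this reads $E_{(V)}\le a/(n+k+\delta-V)$. Apply Lemma 3. ∎

**Remark 1.** Let $k\ge2$ and $\alpha\le\frac16$, and put $u=-\log(1-\alpha)$. The second factorial moment of a Poisson variable gives $\mathbb P(\Gamma_k\le ku)\le2u^2<\alpha$, so $ku<a$. Also $k\alpha/x\le1-e^{-ku/x}$ for $x\ge k$, because $x(1-e^{-ku/x})$ increases in $x$. Hence (3) is strictly smaller than the penalty of [1] at every rank, and it selects every group selected there. Theorem 1, applied at a smaller level, also shows that the $k$-FWER under (1) is at most $\mathbb P(\Gamma_k\le ku)$. For $k=5$ and $\alpha=0.1$, this is below $2.2\times10^{-4}$.

**Theorem 2.** *For homogeneous groups, every penalty sequence with $k\text{-FWER}\le\alpha$ for all $\beta$ satisfies*
$$\lambda_i\ge\lambda^*_{i+2k-2+\delta}\qquad\text{whenever }i+2k-2+\delta\le m .$$
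*Moreover, if $a$ in (3) is replaced by any larger constant, control fails for all large $m$.*

*Proof.* Let $i-1$ signals tend to infinity, and let the other $n=m-i+1\ge k$ groups be null. If the non-null scores exceed $\lambda_1$ and $k$ null scores exceed $\lambda_i$, then (2) gives $R\ge i-1+k$, so $V\ge k$.

Put $\theta=-\log(1-\tau_i)$. Since $E_{(k)}$ has the law of $\sum_{j\le k}\xi_j/(n-j+1)$,
$$\alpha\ge\mathbb P(E_{(k)}\le\theta)\ge\mathbb P\big(\Gamma_k\le(n-k+1)\theta\big).$$
Thus $\theta\le a/(m-i-k+2)$, which is the first claim. For a constant $a'$ in (3), the case $i=1$ requires $a'/(m+\delta)\le a/(m-k+1)$. This gives the second claim. ∎

### 4.2 Orthogonal Design: FDP Control

For a nondecreasing sequence $(\rho_v)$ in $(0,1)$, consider

$$\tau_i=\frac{\rho_{k_i}k_i}{m+k_i-i}. \tag{6}$$

These values are nondecreasing and less than one, so the program is convex. The choice $\rho_v\equiv\alpha$ is (1). From now on, $0<\alpha\le\frac14$ and $\eta=\alpha^2/50$.

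**Lemma 4.** *Under (6), the following hold.*

(a) *If $0\le t\le m-n$, $1\le v\le n$ and $v>\gamma(t+v)$, then $\tau_{t+v}\le\rho_vv/n$. Consequently, $\mathrm{FDP}>\gamma$ implies $nU_{(V)}\le\rho_VV$.*

(b) *If $\rho_1=\rho_2=\alpha$ and $n\ge2$, then $\mathcal E=\{\mathrm{FDP}>\gamma,\ nU_{(V)}\le\alpha V\}$ has probability at most $\alpha-\eta$.*

*Proof.* For (a), put $r=t+v$. Then $k_r\le v$ and $m-r\ge n-v$, so $\tau_r\le\rho_vv/(m-r+v)\le\rho_vv/n$. The consequence follows from $U_{(V)}\le\tau_R$.

For (b), condition on the non-null scores, and let $A_t$ be the sum of the $t$ largest of them. Put
$$H(v)=\max_{0\le t\le m-n}\{A_t-\Lambda(t+v)\},$$
and let $t(v)$ be the smallest maximizer. By Lemma 1, $R=V+t(V)$. Call $v$ *bad* if $v>\gamma(v+t(v))$. Then $\mathrm{FDP}>\gamma$ exactly when $V$ is bad.

Take $B$ from Lemma 2 with $\rho=\alpha$. We have $\mathcal E\subset\{1\le V\le B\}$ and $\mathbb P(B\ge1)=\alpha$. It suffices to find a part of $\{B\ge1\}$ that is disjoint from $\mathcal E$ and has probability at least $\eta$.

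If $1$ is not bad, take $\{B=1\}$. By Lemma 2(i), its probability is at least $\alpha(1-\alpha)^2\ge\eta$.

If $1$ is bad, take $\mathcal F=\{B=2,\ nU_{(1)}>3\alpha/2\}$. Given $B=2$, the two smallest variables are distributed as two independent uniforms on $[0,2\alpha/n]$. Hence
$$\mathbb P(\mathcal F)=\frac{\mathbb P(B=2)}{16}\ge\frac{\alpha^2(1-\alpha)(1-2\alpha)}{16}\ge\eta .$$
On $\mathcal E\cap\mathcal F$ we would have $V=2$, with $2$ bad. Let $Z_1,Z_2$ be the selected null scores. Optimality gives $Z_1+Z_2+H(2)\ge H(0)$, and by definition $H(v-1)-H(v)\ge\lambda_{t(v)+v}$. Part (a) and the convexity of $G^{-1}$ now give
$$Z_1+Z_2\ge G^{-1}(\alpha/n)+G^{-1}(2\alpha/n)\ge2G^{-1}\big(3\alpha/(2n)\big).$$
On $\mathcal F$, however, every null score satisfies $T_j\le G^{-1}(U_j)<G^{-1}(3\alpha/(2n))$. So $\mathcal E\cap\mathcal F$ is empty. ∎

We spend the saved probability $\eta$ on the large ranks. Define $\zeta_v\in(0,1)$ and $\rho_v$ by

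$$\omega(v)=\log\frac{(\log_22v)^2}\eta,\qquad\varphi(\zeta_v)=\frac{2\omega(v)}v,\qquad\rho_v=\max(\alpha,\zeta_v). \tag{7}$$

Since $v\omega'(v)\le2/\log2<\omega(v)$, the sequence $\zeta_v$ increases. Also $\varphi(\zeta_2)=\log(4/\eta)>\varphi(\alpha)$, so $\rho_1=\rho_2=\alpha$. Finally, $1-\zeta_v\le2\sqrt{\omega(v)/v}$, and the two sides are asymptotically equivalent.

**Theorem 3.** *For every $m$ and arbitrary group ranks and weights, the sequence (6)–(7) satisfies $\mathbb P(\mathrm{FDP}>\gamma)\le\alpha$ for every $\beta$.*

*Proof.* The case $n\le1$ follows from Lemma 4(a). For $n\ge2$, let
$$\mathcal A_j=\{nU_{(v)}\le\zeta_vv\text{ for some }v\ge2^j\}.$$
On the block $2^i\le v<2^{i+1}$ we have $\varphi(\zeta_v)\ge\omega(2^i)/2^i$. By Lemma 2(iii), a crossing in this block has probability at most $e^{-\omega(2^i)}$. Thus

$$\mathbb P(\mathcal A_j)\le\eta\sum_{i\ge j}(i+1)^{-2}. \tag{8}$$

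By Lemma 4(a), $\{\mathrm{FDP}>\gamma\}\subset\mathcal E\cup\mathcal A_1$. Lemma 4(b) and (8) bound the probability of this union by $\alpha-\eta/3$. ∎

**Remark 2.** These critical values are at least those of (1) at every rank. Their ratio to (1) is $\rho_{k_i}/\alpha$, which tends to $1/\alpha$.

### 4.3 Second-Order Optimal FDP Control

The iterated logarithm in (7) pays for covering all scales of $R$ at once. For Gaussian signals, at most one scale between $(\log m)^{2+\varepsilon}$ and $o(m)$ can matter. The next lemma is the reason.

In this subsection the groups are homogeneous, and $l,\alpha,\gamma$ are fixed. Put
$$p_j=G(T_j),\qquad N(t)=\#\{j:p_j<t\},\qquad M(t)=\mathbb EN(t),\qquad\psi(t)=\frac{M(t)}{mt}.$$

**Lemma 5.** *For every $\beta$, the function $\psi$ is nonincreasing on $(0,1)$, and*
$$-t\psi'(t)\ge\frac{\psi(t)-1}{1+G^{-1}(t)^2}.$$

*Proof.* Let $f$ be the average over $j$ of the likelihood ratio of $T_j^2$ with respect to $Y\sim\chi^2_l$. Each noncentral chi-square likelihood ratio is a power series with nonnegative coefficients and constant term at most one. So $f$ is convex and nondecreasing, with $f(0)\le1$.

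For $x=G^{-1}(t)^2$ we have $\psi(t)=\mathbb E[f(Y)\mid Y>x]$ and $-t\psi'(t)=\psi(t)-f(x)$. Given $Y>x$, the excess $Y-x$ has density proportional to $(x+u)^{l/2-1}e^{-u/2}$. Its ratio to the $\chi_1^2$ density is nondecreasing in $u$, so its mean is at least one. Convexity therefore gives
$$\psi(t)-f(x)\ge f'(x)\ge0\qquad\text{and}\qquad f(x)-1\le xf'(x).$$
Hence $\psi(t)-1\le(1+x)(\psi(t)-f(x))$. ∎

Fix $z>z_\alpha$ and $\varepsilon>0$. Let $v_0=\lceil(\log m)^{2+\varepsilon}\rceil$, and let $v_1=v_1(m)$ satisfy $v_0\le v_1=o(m)$. With $\rho_v$ from (7), define

$$\tilde\rho_v=\begin{cases}\rho_v,&v<v_0,\\ \max\big\{\rho_v,\ 1-z/\sqrt{\min(v,v_1)}\big\},&v\ge v_0.\end{cases} \tag{9}$$

This sequence is nondecreasing. For large $m$, we have $\tilde\rho_vv\le v-z\sqrt v$ for all $v\ge v_0$, with equality on $[v_0,v_1]$.

**Theorem 4.** *For all sufficiently large $m$, the sequence (6) with $\tilde\rho$ in place of $\rho$ satisfies $\mathbb P(\mathrm{FDP}>\gamma)\le\alpha$ for every $\beta$.*

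*Proof.* Call $\{\mathrm{FDP}>\gamma\}$ an *error*. The case $n\le1$ follows from Lemma 4(a). It suffices to show that, along any sequence of signals with $m\to\infty$ and $n\ge2$, the error probability has upper limit less than $\alpha$. We may pass to subsequences. The positive constants $c,C$ depend on neither $m$ nor $\beta$.

Put $L=\log m$, $e_r=\sqrt{(\log r)/r}$ and $r_+=\lfloor\sqrt{mv_1}\rfloor$. For $r$ larger than a constant, the definitions give

$$\frac r{m\tau_r}=\frac1\gamma+O\Big(e_r+\frac rm\Big),\qquad\tau_r\ge\frac{\gamma r}me^{-Ce_r}. \tag{10}$$

We also use the following form of the Chernoff bounds. Suppose $4e_r\le1$, and a sum of independent Bernoulli variables has mean $\mu$ with $|\mu-r|\ge4re_r$. Then its tail from $r$ onward, in the direction away from $\mu$, has probability at most

$$\exp\Big(-\frac{(\mu-r)^2}{2\max(\mu,r)}\Big)\le r^{-4}. \tag{11}$$

*Step 1: large ranks.* An error with $R>r_+$ has $V>\gamma r_+$ and $nU_{(V)}\le V\max\{\zeta_V,1-z/\sqrt{v_1}\}$. By (8) and Lemma 2(iii), its probability is at most $o(1)+\exp(-\gamma r_+z^2/(2v_1))=o(1)$.

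*Step 2: localization.* Define the deterministic set
$$W=\{r:\ v_0\le r\le r_+,\ |M(\tau_r)-r|\le4re_r\}.$$
By (2), $N(\tau_R)=R$ when $R\ge1$. So (11) gives $\mathbb P(R\in[v_0,r_+]\setminus W)=o(1)$.

If $W$ is empty, only errors with $R<v_0$ remain. For these, $\tilde\rho_V=\rho_V$, so they lie in $\mathcal E\cup\mathcal A_1$. The total error probability is then at most $\alpha-\eta/3+o(1)$. From now on, assume that $W$ is nonempty.

Let $\Delta_r=1/\log(m/r)$, which increases in $r$ and is at least $1/L$. Uniformly over $v_0\le r\le r_+$, we have $e_r+r/m=o(\Delta_r)$. Hence (10) gives

$$\psi(\tau_r)=1/\gamma+o(\Delta_r),\qquad r\in W. \tag{12}$$

Fix $\theta>1$ and $r\in W$. On $[\tau_r/\theta,\tau_r]$ we have $\psi-1\ge c$ and $1+G^{-1}(t)^2\le C/\Delta_r$. Integrating Lemma 5 shows that, for large $m$,

$$\psi(t)\ge1/\gamma+c_\theta\Delta_r\qquad\text{for all }t\le\tau_r/\theta,\ r\in W. \tag{13}$$

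By (12) and (13), no two elements $r'<r$ of $W$ satisfy $\tau_{r'}\le\tau_r/\theta$. Since $\theta$ is arbitrary and $\tau_r\sim\gamma r/m$ uniformly on $W$, we obtain $\max W/\min W\to1$.

*Step 3: errors with $R\in W$.* Put $v_*=\gamma\min W$. Such an error requires $V>v_*$. Moreover, $V$ is at most the number of null p-values below $\tau_{\max W}$, which is binomial with mean $(1+o(1))v_*n/m$. If $n\le m/2$, such an error therefore has probability $o(1)$.

If $n>m/2$, there are $\theta_m\to1$ such that this binomial is at most $\theta_mv_*$ with probability tending to one. Outside an event of probability $o(1)$, Lemma 4(a) then shows that an error with $R\in W$ forces
$$\min_{v_*<v\le\theta_mv_*}\frac{nU_{(v)}-v}{\sqrt v}\le-z .$$
Represent $U_{(v)}=\Gamma_v/\Gamma_{n+1}$. As $v_*=o(n)$, we have $nU_{(v)}=\Gamma_v+o_P(\sqrt{v_*})$ uniformly in this window. By Kolmogorov's maximal inequality and the central limit theorem, the minimum converges in law to $N(0,1)$. These errors thus have probability at most $1-\Phi(z)+o(1)$.

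*Step 4: small ranks.* We show that $R\to\infty$ in probability. By (13) with $\theta=3/2$,
$$M(t)\ge(mt/\gamma)(1+c/L)\qquad\text{for }t\le\gamma v_0/(2m).$$
Fix a large integer $K$, and put $u=\lfloor v_0/4\rfloor$. For $K<i\le u$, let
$$t_i=\frac{\gamma i(1+4e_i)}{m(1+c/L)}\le\frac{\gamma v_0}{2m}.$$
Then $M(t_i)\ge i(1+4e_i)$. By (11), with probability at least $1-K^{-3}$, we have $T_{(i)}\ge G^{-1}(t_i)$ for all these $i$. Work on this event.

By (10), $t_i\le\tau_i\exp(Ce_i-c/(2L))$. The hazard rate of $\chi_l$ at $x$ is asymptotic to $x$. So the derivative of $s\mapsto G^{-1}(e^{-s})$ lies between two positive multiples of $L^{-1/2}$ on $[L/2,2L]$. After adjusting constants,
$$\sqrt L\,(T_{(i)}-\lambda_i)\ge c/L-Ce_i,\qquad K<i\le u .$$
For $i\le K$, we have $\sqrt L(T_{(i)}-\lambda_i)\ge\sqrt L(T_{(K+1)}-\lambda_1)\ge-C_K$, because $\tau_1=\alpha/m$. Hence, for every $r\le K$,
$$\sqrt L\,(S_u-S_r)\ge\frac{c(u-K)}L-C\sqrt{u\log u}-KC_K .$$
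The right side tends to infinity, since $u/(L^2\log u)\to\infty$. Thus $R>K$ for large $m$.

An error with $K<R<v_0$ has $\gamma K<V<v_0$ and, for large $K$, $nU_{(V)}\le\zeta_VV$. Letting $K\to\infty$ and using (8), we see that errors with $R<v_0$ have probability $o(1)$. The upper limit of the total error probability is therefore at most $1-\Phi(z)<\alpha$. ∎

The constant $z_\alpha$ cannot be lowered, even on a single window of ranks and whatever the other penalties are.

**Theorem 5.** *Let $0\le z<z_\alpha$, and let $r=r(m)\to\infty$ with $r=o(m)$. If a penalty sequence satisfies*
$$\tau_i\ge\frac{k_i-z\sqrt{k_i}}{m+k_i-i}\qquad\text{for all }r-k_r<i\le r,$$
*then $\liminf_m\sup_\beta\mathbb P(\mathrm{FDP}>\gamma)\ge1-\Phi(z)>\alpha$.*

*Proof.* Put $k=k_r$ and $s=r-k$. Let $s$ signals tend to infinity, and let $n=m-s$ groups be null.

For $1\le v\le k$, put $d_v=k_{s+v}-v$. Since $i-k_i$ is nondecreasing, $d_v\ge0$. Since $k_i>\gamma i$ and $\gamma r\ge k-1$, also $d_v\ge(1-\gamma)(k-v)-1$. For large $m$,
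$$n\tau_{s+v}\ge\frac{n(v+d_v)}{n+d_v}-z\sqrt k\ge v+\frac{d_v}2-z\sqrt k .$$

As $k=o(n)$, the process $(nU_{(v)}-v)/\sqrt k$, indexed by $v/k\in[0,1]$, converges to Brownian motion. For $v\le k-k^{3/4}$, we have $d_v/\sqrt k\to\infty$ uniformly. For the remaining $v$, the process is uniformly within $o_P(1)$ of its endpoint. Therefore
$$\liminf_m\mathbb P(U_{(v)}<\tau_{s+v}\text{ for all }v\le k)\ge1-\Phi(z).$$
On this event, once the non-null scores exceed $\lambda_1$, (2) gives $R\ge r$. Then $\mathrm{FDP}\ge1-s/R\ge k/r>\gamma$. ∎

The binomial values of [7] solve $\mathbb P(\mathrm{Bin}(m+k_i-i,\tau_i)\ge k_i)=\alpha$. For fixed $i$ they satisfy $m\tau_i\to a_{k_i}(\alpha)\ge k_i-\sqrt{k_i/\alpha}$. The next result rules them out for SLOPE. It also shows that $v_0$ in Theorem 4 cannot stay bounded.

**Proposition 6.** *Let $l=1$. Suppose that $m\tau_i\to t_i\in(0,\infty)$ for each fixed $i$, where $t_i\ge\gamma i-C\sqrt i$ for a constant $C$. Then $\liminf_m\sup_\beta\mathbb P(\mathrm{FDP}>\gamma)\ge\frac12$.*

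*Proof.* Let $L=\log m$ and $x_m=G^{-1}(1/(mL))$. Independently give each coordinate standardized mean $\mu$ with probability $1/L$, and mean zero otherwise. The density of a score relative to its null law is
$$f(x)=1-L^{-1}+L^{-1}e^{-\mu^2/2}\cosh(\mu x).$$
For large $m$, continuity gives $\mu\in(0,1)$ with $f(x_m)=(1-L^{-1})/\gamma$.

Since $0\le(\log f)'\le1$, we have $\mathbb P(T_{(1)}>x_m)=O(1/L)$. Given the scores, the null indicators are independent. On $\{T_{(1)}\le x_m\}$, each has probability $(1-L^{-1})/f(T_j)\ge\gamma$. On that event, $V$ conditionally dominates $\mathrm{Bin}(R,\gamma)$. By the central limit theorem, it suffices to show that $R\to\infty$ in probability.

For fixed $t>0$, we have $G^{-1}(t/m)-x_m\to0$, and so $f(G^{-1}(t/m))\to1/\gamma$. The points $mp_j$ therefore converge to a Poisson process of rate $1/\gamma$. Jointly for finitely many $r$, the variables $x_mS_r$ converge in law to
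$$Y_r=\sum_{i\le r}\log\frac{t_i}{\gamma\Gamma_i}\ \ge\ Z_r-C'\sqrt r,\qquad Z_r=\sum_{i\le r}\Big(1-\frac{\Gamma_i}i\Big)=\sum_{j\le r}(1-\xi_j)\sum_{i=j}^r\frac1i .$$
The coefficients in the last sum are $O(\log r)$, and their squares sum to $(2+o(1))r$. Hence $Z_r/\sqrt r$ converges in law to $N(0,2)$. Kolmogorov's zero–one law then gives $\limsup Z_r/\sqrt r=\infty$ almost surely, so $\sup_rY_r=\infty$.

For each $K$, the probability of $\max_{r\le K'}Y_r>\max_{r\le K}Y_r$ thus tends to one as $K'\to\infty$. Since $R$ maximizes $S_r$, it follows that $\mathbb P(R>K)\to1$. Finally, the supremum over $\beta$ is at least the average over the random signal. ∎

## 5 Numerical Comparison

Table 2 evaluates $\lim_m m\tau_1$ for the $k$-FWER sequences at $\alpha=0.1$, the level used in [1]. The entries come from the formulas and involve no simulation. By Theorem 2, the last row cannot be increased.

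**Table 2.** Limiting constants for $k$-FWER control.

| $k$ | 2 | 5 | 10 | 20 | 30 |
|---|---|---|---|---|---|
| g$k$-SLOPE [1] | 0.10 | 0.25 | 0.50 | 1.00 | 1.50 |
| $k$-SLOPE [1, 2] | 0.20 | 0.50 | 1.00 | 2.00 | 3.00 |
| Sarkar [6] | 0.45 | 1.64 | 3.60 | 7.40 | 11.15 |
| Sequence (3) | 0.53 | 2.43 | 6.22 | 14.53 | 23.23 |

At the same level, the FDP factor $\rho_v$ in (7) first exceeds $0.1$ at $v=17$. It is about $0.45$, $0.79$ and $0.93$ at $v=10^2$, $10^3$ and $10^4$.

## 6 Conclusion

Under orthogonal designs, SLOPE and Group SLOPE control the $k$-FWER and the FDP with much smaller penalties than the Lehmann–Romano values prescribe. The Gamma quantile is the sharp constant for the $k$-FWER, and $z_\alpha$ is the sharp second-order constant for the FDP. The finite-sample guarantees allow arbitrary group sizes and weights, whereas Theorem 4 and the lower bounds concern homogeneous groups. The threshold on $m$ in Theorem 4 is not explicit. Non-orthogonal designs and unknown variance are not treated.
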